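\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}

\title{\LARGE \bf
Human Supervision as a Knapsack Problem: Sharp Error Floors for Panels of Bounded-Vocabulary Annotators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Human feedback comes from annotators who disagree and who have limited means of expression. Rodriguez Dominguez argued that such limits leave an error floor that more data cannot remove. We determine how low this floor can be made. A weighted panel values $k$ responses, and each annotator reports through an arbitrary continuous channel with a bounded vocabulary. For a target floor $D$ with $2D+w_{\max}<1$, where $w_{\max}$ is the largest weight, we prove that the attainable vocabulary savings converge, as $k$ grows, to the $0/1$ knapsack polytope of the weights with capacity $D$. Asking each annotator to rate a fixed subset of the responses is therefore asymptotically optimal. An exact verifier that reranks a shortlist of any fixed length does not enlarge the region. For instance, two equally weighted annotators with $0.99k$ words each leave the same limiting floor, $1/2$, as one fully expressive annotator and one silent one. The proof rests on a nonlinear rank--nullity theorem: every continuous map $[0,1]^k\to\R^d$ has a fibre that shatters almost all small subsets of some $k-d-o(k)$ coordinates. We also prove that the linear relaxation of the knapsack constraint is necessary for every $k$ and every floor when no verifier is used.
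\end{abstract}

\section{Introduction}

The Human-Bounded Intelligence (HBI) theory \cite{hbi} treats supervision as a channel that discards information about a latent target. It predicts a positive excess-risk floor, and predicts that further channels lower it. It leaves the size of the floor open. Positivity is a hypothesis of its main theorem. Its capacity bound counts the information in one signal, whereas unlimited repetition reveals the law of that signal exactly.

Two of the causes named in \cite{hbi} are subjective preferences and limited expressive bandwidth. We study them together and ask:

\begin{center}
\emph{If every annotator has a bounded vocabulary, how low can the best design of channels and learner push the floor?}
\end{center}

Suppose that $L$ annotators with weights $w_l$ value $k$ responses, and that annotator $l$ has $m_l\approx(1-z_l)k$ words. About $k$ words suffice to reveal all her values, so $z_l$ is the fraction saved. If the losses caused by the channels simply added up, a floor $D$ would be attainable exactly when
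\begin{equation}
\label{eq:lp}
\textstyle\sum_l w_l z_l\le D .
\end{equation}
We prove that \eqref{eq:lp} is necessary, but it is not sufficient. When $2D+\max_l w_l<1$ and $k\to\infty$, the exact condition is that $z$ lie in the knapsack polytope
\begin{equation}
\label{eq:knap}
\K(w,D)=\operatorname{conv}\{\mathbf 1_C:\ C\subseteq[L],\ w(C)\le D\},
\end{equation}
where $w(C)=\sum_{l\in C}w_l$.

The difficulty is the lower bound. A continuous channel with two words can give distinct laws to any prescribed finite set of targets. No fixed finite family of hard instances works, so the instances must be found inside the fibres of the given channels. They must also fit together across annotators whose channels are unrelated.

Our contributions are:
\begin{itemize}
\item The knapsack law, with or without a verifier of fixed budget (Theorem~\ref{thm:main}).
\item A structure theorem for the fibres of continuous maps on the cube (Theorem~\ref{thm:hidden}).
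\item The same law for all weights and all $D$, when the tolerance must be met with probability tending to one (Theorem~\ref{thm:reliable}).
\item The bound \eqref{eq:lp} for all $k$, with no error term (Theorem~\ref{thm:additive}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:framework} gives the model and the knapsack theorem. Section~\ref{sec:topology} contains the topological arguments. Section~\ref{sec:breaking} shows where the law breaks, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} concludes.

\section{Related Work}
\label{sec:related}

Anahtarci \cite{nlpac} computes exact minimax floors for a channel whose law does not depend on the operative target. Cheng and Cotterell \cite{cheng} bound the recovery of meaning from text. These results concern a given source of data. We optimize over all continuous channels with given vocabularies.

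The closest bounds we know for that problem come from topology. Apply the topological Radon theorem to one annotator with $m_l<k$, and let the others value every response at zero. This gives a floor of $w_l/2$. The $j$-wise disjoint Tverberg theorem of Sarkaria and Volovikov \cite[Thm.~7.1]{bfz} gives the case $L=1$ of Theorem~\ref{thm:additive}; see also Karasev \cite{karasev}. Applied to the panel as a single merged channel, it gives about $1-\sum_l m_l/k$, which is vacuous once the vocabularies together exceed $k+L$. Our bounds accumulate the losses of different annotators.

Mount and Reiter \cite{mount} measure decentralized mechanisms by the size of a topological message space. Nisan and Segal \cite{nisan} prove communication lower bounds for exact and approximate welfare maximization. Mandal, Shah and Woodruff \cite{mandal} find, up to logarithmic factors, the number of bits per voter needed for a given multiplicative distortion. Our hard instances have the single common good outcome familiar from set-disjointness arguments. Bit lower bounds do not constrain our learner, which recovers real numbers exactly. We also obtain sharp constants.

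Gromov's waist theorem \cite{waist} finds a fibre that is large in measure. Rudelson and Vershynin \cite{rv} relate the size of a set to cubes in its coordinate projections. Theorem~\ref{thm:hidden} supplies the two sharp features needed here: the extreme values $0$ and $1$, and nearly $k-d$ coordinates. Its proof uses Dold's theorem \cite{dold}, the constraint method of Gromov \cite{gromov} and of Blagojevi\'c, Frick and Ziegler \cite{bfz}, and the standard passage from eigenvalue bounds to patterns \cite{cgw}. The step we add is to impose the eigenvalue bound itself as a low-dimensional equivariant constraint.

\section{Formal Framework and Knapsack Theorem}
\label{sec:framework}

\subsection{Ground Truth and Human Channels}

Prompts $X$ are drawn from a distribution $\mu$ on a countable set. Each prompt has $k$ candidate responses. The latent target is a \emph{profile}
\[
Y^\ast=f^\ast(X)=(Y^1,\dots,Y^L),\qquad Y^l\in[0,1]^k ,
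\]
where $Y^l_a$ is the value of response $a$ to annotator $l$. The weights $w_l>0$ sum to one, and the utility of $a$ is $U_a=\sum_l w_lY^l_a$. An annotator may equally be one evaluator in a hybrid score.

\begin{assumption}[Local continuous supervision]
\label{ass:local}
Annotator $l$ emits one of $m_l$ words, $S_l\sim P_l(\cdot\mid X,Y^l)$. This law is continuous in $Y^l$. The signals are independent given $X$, and the channels are fixed in advance.
\end{assumption}

At each prompt, the law of $S_l$ is thus described by a continuous map $F_l:[0,1]^k\to\R^{m_l-1}$. If a question is drawn at random and recorded, it counts as part of the word.

\subsection{Learners and Assumptions}

A learner knows the channels and receives $n$ independent copies of $(X,S_1,\dots,S_L)$. It returns a predictor $\hat\pi_n$, which assigns to each prompt a distribution on nonempty shortlists $A\subseteq[k]$ with $|A|\le J$. At deployment, an exact verifier keeps the best shortlisted response. The case $J=1$ is an ordinary randomized policy with no verifier.

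\begin{assumption}[Unrestricted targets]
\label{ass:all}
Every map $f^\ast$ from prompts to profiles is possible.
\end{assumption}

Assumptions~\ref{ass:local} and~\ref{ass:all} hold throughout. Fix $D\in[0,1)$. Call a coalition $C\subseteq[L]$ \emph{light} if $w(C)\le D$, and \emph{heavy} otherwise.

\begin{assumption}[Weight separation]
\label{ass:sep}
Every heavy coalition contains a coalition $C'$ with $D<w(C')<1-D$.
\end{assumption}

This holds whenever $2D+\max_l w_l<1$: add members one at a time until the weight first exceeds $D$. It also holds for every $D<1/2$ when $L$ is even and the weights are equal.

\subsection{Excess Risk and the Knapsack Limit}

The \emph{regret} of $A$ is $\max_aU_a-\max_{a\in A}U_a$. The excess risk $\mathcal E^\ast(\pi)$ is the expected regret of $\pi$. The lowest attainable floor is
\[
\gamma_J(k,\mathbf m)=\inf_{\text{channels, learner}}\ \sup_{f^\ast}\ \limsup_{n\to\infty}\E\,\mathcal E^\ast(\hat\pi_n).
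\]

\begin{theorem}[Knapsack Law]
\label{thm:main}
Fix $w$, $D$ and $J$.
\begin{enumerate}
\item If some $z\in\K(w,D)$ satisfies $m_l\ge(1-z_l)k+L+2$ for all $l$, then $\gamma_J(k,\mathbf m)\le D$.
\item Under Assumption~\ref{ass:sep}, there are $c,\Gamma>0$, depending only on $(w,D,J)$, with the following property. If $\gamma_J(k,\mathbf m)\le D$, then some $z\in\K(w,D)$ satisfies
\begin{equation}
\label{eq:converse}
m_l\ge(1-z_l)k-\Gamma k^{1-c}\quad\text{for all }l .
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

We use a construction, a standard reduction, and a theorem about fibres.

\begin{proposition}[Assigned Ratings]
\label{prop:assign}
Partition $[k]$ into groups, and assign a set $R_G\subseteq[L]$ of raters to each group $G$. Suppose annotator $l$ is assigned at most $m_l-1$ groups. Then
\[
\gamma_J(k,\mathbf m)\le D_0:=\max_G\big(1-w(R_G)/|G|\big).
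\]
If all groups are singletons, the same scheme makes the probability of regret above $D_0$ tend to zero, with $J=1$.
\end{proposition}

\begin{proof}
Let $\bar Y^l_G$ be the mean of $Y^l$ over $G$. Annotator $l$ picks one of her groups uniformly at random. She names it with probability $\bar Y^l_G$ and otherwise says ``pass.'' An annotator with no group always passes.

At each prompt, the learner uses word frequencies to estimate the scores $s_G=\sum_{l\in R_G}w_l\bar Y^l_G$. It picks a group of highest estimated score and outputs a uniformly random member. At a prompt of positive probability, the law of large numbers shows that, almost surely, it eventually picks only true maximizers of $s_G$. Its expected utility is then at least $\max_Gs_G$.

Let $a$ be a best response and let $G$ contain it. Then
\[
U_a-s_G\le\sum_l w_l\Big(1-\frac{\mathbf 1\{l\in R_G\}}{|G|}\Big)Y^l_a\le D_0 .
\]
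Dominated convergence gives both claims.
\end{proof}

\begin{lemma}[Indistinguishable Profiles]
\label{lem:prior}
Fix the channels and a bounded loss. Suppose that each prompt has a finitely supported prior on profiles such that each $F_l(Y^l)$ is constant on the support, and every shortlist has expected loss at least $\lambda$. Then every learner has limit superior of expected loss at least $\lambda$ on some target.
\end{lemma}

\begin{proof}
Draw $f^\ast(x)$ from these priors, independently over $x$. The law of the sample does not depend on the draw, so $\hat\pi_n$ is independent of $f^\ast$. Its average loss is therefore at least $\lambda$ for every $n$. Apply the reverse Fatou lemma.
\end{proof}

A set $V\subseteq[0,1]^k$ \emph{shatters} $T\subseteq[k]$ if every vector in $\{0,1\}^T$ is the restriction of a point of $V$.

\begin{theorem}[Hidden Coordinates]
\label{thm:hidden}
Let $F:[0,1]^k\to\R^d$ be continuous and let $0<\delta\le1$. There are a nonempty fibre $V$ of $F$, a set $B\subseteq[k]$ with
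\[
|B|\ge k-d-3\delta k ,
\]
and a family $\mathcal T\ni\emptyset$ of subsets of $B$ such that:
\begin{enumerate}
\item $V$ shatters every $T\in\mathcal T$.
\item For each $T\in\mathcal T$, all but at most $(4/\delta)^{|T|+3}$ elements $b\in B$ satisfy $b\notin T$ and $T\cup\{b\}\in\mathcal T$.
\item For each $b\in[k]$, all but at most $2\delta^{-4}$ elements $a\in B$ admit a point $y\in V$ with $y_a=1$ and $y_b=0$.
\end{enumerate}
\end{theorem}

The numbers of exceptions do not depend on $k$ or $F$. A coordinate projection shows that the leading term $k-d$ is optimal. We prove Theorem~\ref{thm:hidden} in Section~\ref{sec:hidden}, and now deduce Theorem~\ref{thm:main}.

\begin{proof}
\emph{Part 1.} By Carath\'eodory's theorem, $z=\sum_j\lambda_j\mathbf 1_{C_j}$ is a convex combination of at most $L+1$ light coalitions. Split $[k]$ into blocks of sizes at most $\lambda_jk+1$. Make each response in block $j$ a singleton group with raters $[L]\setminus C_j$. Annotator $l$ rates at most $(1-z_l)k+L+1$ responses, and Proposition~\ref{prop:assign} applies with $D_0\le D$.

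\emph{Part 2.} Let $\eta$ be the least value of $\min\{w(C'),1-w(C')\}$ over coalitions with $D<w(C')<1-D$. Then $\eta>D$. Choose an integer $t>J$ with $(1-J/t)\eta>D$, and put
\[
c=\tfrac1{t+3},\quad \delta=k^{-c},\quad N=L(4/\delta)^{t+2}=L4^{t+2}k^{1-c}.
\]
Let $\Gamma=3+2^LL4^{t+2}$, and suppose that no $z\in\K(w,D)$ satisfies \eqref{eq:converse}. Fix any channels and any prompt. Theorem~\ref{thm:hidden} gives $V_l,B_l,\mathcal T_l$ for each $F_l$. For each response $b$, let $C(b)=\{l:b\in B_l\}$.

\emph{Step 1: more than $N$ responses share one heavy coalition $C(b)=C$.} Otherwise at most $2^LN$ responses have a heavy coalition. The empty coalition is light, so
\[
z=\frac1k\sum_{b:\ C(b)\text{ light}}\mathbf 1_{C(b)}
\]
lies in $\K(w,D)$. It satisfies
\[
kz_l\ge|B_l|-2^LN\ge k-m_l-\Gamma k^{1-c},
\]
which we have excluded.

\emph{Step 2: a common shattered set.} By Assumption~\ref{ass:sep}, choose $C'\subseteq C$ with $D<w(C')<1-D$. Start from $T=\emptyset$ and add responses from Step~1 one at a time, keeping $T\in\mathcal T_l$ for all $l\in C'$. While $|T|<t$, each annotator rules out at most $(4/\delta)^{t+2}$ candidates. Some candidate therefore remains, and we reach $|T|=t$.

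\emph{Step 3: the prior.} Draw $a$ uniformly from $T$. For $l\in C'$, let $Y^l$ be a point of $V_l$ that equals $1$ at $a$ and $0$ on $T\setminus\{a\}$. For $l\notin C'$, let $Y^l=\mathbf 1_T$. No signal law depends on $a$. The utilities satisfy
\begin{align*}
U_a&=1,\\
U_b&=1-w(C')&&\text{for }b\in T\setminus\{a\},\\
U_b&\le w(C')&&\text{for }b\notin T .
\end{align*}
A shortlist that misses $a$ thus has regret at least $\eta$. Any fixed shortlist contains $a$ with probability at most $J/t$. The channels and the prompt were arbitrary, so Lemma~\ref{lem:prior} gives $\gamma_J\ge(1-J/t)\eta>D$.
\end{proof}

\begin{corollary}[Equal Weights]
\label{cor:equal}
Let $w_l=1/L$ and $m_l=\lceil\rho k\rceil+1$, where $\rho<1$ and $\lfloor L\rho\rfloor\ge L/2$. For every fixed $J$,
\[
\lim_{k\to\infty}\gamma_J(k,\mathbf m)=1-\frac{\lfloor L\rho\rfloor}{L}.
\]
\end{corollary}

\begin{proof}
Put $j=\lfloor L\rho\rfloor$ and $h=L-j$, so $1\le h\le L/2$. Assign $j$ raters to each response in cyclic order. Each annotator receives at most $\lceil jk/L\rceil$ responses, so $\gamma_J\le h/L$.

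Now let $(h-1)/L\le D<h/L$. Coalitions of size $h$ verify Assumption~\ref{ass:sep}, and $\sum_lz_l\le h-1$ on $\K(w,D)$. Hence $\gamma_J\le D$ would force $\sum_lm_l\ge(j+1)k-o(k)$. This fails for large $k$, because $L\rho<j+1$.
\end{proof}

\section{Three Topological Limits}
\label{sec:topology}

Let $q$ be an odd prime and $W=\{v\in\R^q:\sum_iv_i=0\}$. The group $\Z_q$ acts by cyclic shifts, and the action on $W^j\setminus\{0\}$ is free. To \emph{center} a matrix with $q$ rows is to subtract from each column its mean.

\subsection{Hidden-Coordinate Limit}
\label{sec:hidden}

Dold's theorem \cite{dold,matousek} states that there is no equivariant map from a $j$-connected $\Z_q$-space to a finite free $\Z_q$-complex of dimension at most $j$. We use it in the following form.

\begin{lemma}
\label{lem:dold}
Let $\Xi\subseteq W^j$ be a closed, invariant, semialgebraic cone of dimension less than $(q-1)k$. Every continuous equivariant map from the unit sphere of $W^k$ to $\Xi$ has a zero.
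\end{lemma}

\begin{proof}
Otherwise, normalization gives an equivariant map to the set of unit vectors of $\Xi$. That set is compact and semialgebraic, has a free action, and has dimension at most $(q-1)k-2$. Lifting a triangulation of its quotient makes it a finite free complex. The sphere is $((q-1)k-2)$-connected, which contradicts Dold's theorem.
\end{proof}

We now prove Theorem~\ref{thm:hidden}. The plan is to find $q$ points in one fibre whose coordinates often take extreme values and have small correlations.

\begin{proof}
Put $h=\lceil k-d-3\delta k\rceil$. If $h\le0$, take any nonempty fibre, $B=\emptyset$ and $\mathcal T=\{\emptyset\}$. Otherwise $1\le h\le k$ and $\delta<1/3$. Let $r=\lfloor\delta k\rfloor$ and $s=\lfloor\delta q\rfloor$, with $q$ to be chosen large.

\emph{Step 1: the configurations.} View a unit vector of $W^k$ as a $q\times k$ matrix. Subtract from each column its minimum, then divide the whole matrix by its largest entry. This gives, continuously and equivariantly, a matrix $M\in[0,1]^{q\times k}$. Every column of $M$ has minimum $0$, and some entry equals $1$.

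Let $\kappa(x)=\min\{1,(3x-1)_+\}$. For $i\in[q]$ and $b\in[k]$, define
\begin{gather*}
y^i_b=\kappa(M_{ib}),\\
u_{b,0}(i)=(1-3M_{ib})_+,\qquad u_{b,1}(i)=(3M_{ib}-2)_+ .
\end{gather*}
All these numbers lie in $[0,1]$, and
\begin{equation}
\label{eq:witness}
u_{b,v}(i)>0\ \Longrightarrow\ y^i_b=v .
\end{equation}

\emph{Step 2: four test maps.} Each of the following maps is continuous and equivariant, with values in a closed invariant semialgebraic cone.

(a) Center the matrix with rows $F(y^1),\dots,F(y^q)$. The result lies in $W^d$, of dimension $(q-1)d$. If it vanishes, all the $y^i$ lie in one fibre $V$.

(b) For a column $x$ of $M$, let $x^-$ and $x^+$ be its $(s+1)$-st smallest and $(s+1)$-st largest entries. Since $2s<q$, we have $x^-\le x^+$. The vector $(x-x^+)_+-(x^--x)_+$ has at most $2s$ nonzero entries. Center it, and do so for every column. The result lies in a finite union of subspaces of dimension at most $2sk$. If it vanishes, each uncentered vector is constant and has a zero entry, so it is zero. Each column of $M$ then attains both its minimum and its maximum at least $s+1>\delta q$ times.

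(c) Let $\theta$ be the $h$-th largest column maximum of $M$. Multiply column $b$ by $(\max_iM_{ib}-\theta)_+$ and center. At most $h-1$ columns are nonzero, so the result lies in a finite union of subspaces of dimension $(q-1)(h-1)$. A column with maximum $1$ is not constant, so vanishing forces $\theta=1$. The set $B$ of columns with maximum $1$ then has at least $h$ elements.

(d) Let $Q$ be the centered $q\times2k$ matrix with columns $u_{b,v}$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $Q^\top Q$. Take
\[
Q\,(Q^\top Q-\sigma_{r+1}I)_+ ,
\]
where the positive part is applied to eigenvalues. This is equivariant because row permutations preserve $Q^\top Q$. It lies among the matrices in $W^{2k}$ of rank at most $r$, a cone of dimension at most $r(q-1+2k)$. If it vanishes, then $\sigma_1=\sigma_{r+1}$. Variables in $[0,1]$ have variance at most $1/4$, so in that case
\begin{equation}
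\label{eq:spectral}
\frac{\sigma_1}{q}\le\frac{\operatorname{tr}Q^\top Q}{q(r+1)}\le\frac{k}{2(r+1)}\le\frac1{2\delta}.
\end{equation}

Add the four dimension bounds and divide by $q-1$. As $q\to\infty$, the quotient tends to $d+2\delta k+(h-1)+r$, which is less than $k$. For a large prime $q$, Lemma~\ref{lem:dold} applied to the product cone gives a common zero. Fix one.

\emph{Step 3: few exceptions.} Let $i$ be uniform on $[q]$. By (b) and (c), $\E u_{b,0}\ge\delta$ for all $b$, and $\E u_{b,1}\ge\delta$ for $b\in B$. By \eqref{eq:spectral}, the covariance matrix of the vector $u=(u_{b,v})$ has norm at most $1/(2\delta)$.

Let $g:[q]\to[0,1]$ have mean $\beta>0$, and put $e_{b,v}=\operatorname{Cov}(g,u_{b,v})$. Since $\operatorname{Var}g\le\beta$, Cauchy--Schwarz gives
\[
\|e\|^2=\operatorname{Cov}(g,\langle e,u\rangle)\le\sqrt{\beta/(2\delta)}\,\|e\| .
\]
Thus $\|e\|^2\le\beta/(2\delta)$. Call $(b,v)$ \emph{exceptional for $g$} if $\E u_{b,v}\ge\delta$ but $\E[gu_{b,v}]<\beta\delta/2$. Such a pair has $e_{b,v}<-\beta\delta/2$. The number of exceptional pairs is therefore at most
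\begin{equation}
\label{eq:exceptions}
2/(\beta\delta^3).
\end{equation}

\emph{Step 4: shattering.} Let $\mathcal T$ consist of the sets $T\subseteq B$ such that
\[
\E\prod_{b\in T}u_{b,v_b}\ge(\delta/2)^{|T|}\quad\text{for all }v\in\{0,1\}^T .
\]
It contains $\emptyset$, and \eqref{eq:witness} gives claim 1.

Let $T\in\mathcal T$ have size $j$, and apply \eqref{eq:exceptions} to each of its $2^j$ products. If $b\in B\setminus T$ occurs in no exceptional pair, then $T\cup\{b\}\in\mathcal T$. The number of excluded elements is at most
\[
j+2\delta^{-3}(4/\delta)^j\le(4/\delta)^{j+3},
\]
which proves claim 2. For claim 3, apply \eqref{eq:exceptions} to $g=u_{b,0}$, whose mean is at least $\delta$, and use \eqref{eq:witness}.
\end{proof}

\subsection{Reliable-Selection Limit}

Say that $D$ is \emph{reliably attainable} if some channels and some learner with $J=1$ make the probability of regret above $D$ tend to zero for every target. For this criterion, no separation assumption is needed.

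\begin{theorem}[Reliable Knapsack Law]
\label{thm:reliable}
Let $w$ and $D\in[0,1)$ be arbitrary. Under the condition in part 1 of Theorem~\ref{thm:main}, $D$ is reliably attainable. Conversely, if $D$ is reliably attainable, then some $z\in\K(w,D)$ satisfies
\[
m_l\ge(1-z_l)k-(3+2^{L+1}L)\,k^{4/5}\quad\text{for all }l .
\]
\end{theorem}

\begin{proof}
The construction for Theorem~\ref{thm:main} uses singleton groups, so Proposition~\ref{prop:assign} gives the first claim.

For the converse, suppose there is no such $z$. Fix channels and a prompt, and take $\delta=k^{-1/5}$ and $N=2L\delta^{-4}$. As in Step~1 of the proof of Theorem~\ref{thm:main}, more than $N$ responses lie in $\bigcap_{l\in C}B_l$ for some heavy $C$.

Let $b$ be any response. By claim 3 of Theorem~\ref{thm:hidden}, there are a response $a$ and points $Y^l\in V_l$ with $Y^l_a=1$ and $Y^l_b=0$ for all $l\in C$. Set $Y^l=0$ for $l\notin C$. In this profile, $b$ has regret at least $w(C)>D$. The $k$ profiles so obtained have the same signal laws. Under the uniform prior on them, every response has regret above $D$ with probability at least $1/k$. Apply Lemma~\ref{lem:prior} to the indicator of that event.
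\end{proof}

\subsection{Additive Limit}

The next bound holds for every $k$ and all weights. For $J=1$ it is \eqref{eq:lp}.

\begin{theorem}[Additive Floor]
\label{thm:additive}
Let $\bar\rho=\sum_lw_lm_l/k$. Then $\gamma_J(k,\mathbf m)\ge1-J\bar\rho$.
\end{theorem}

We need a standard product form of the Borsuk--Ulam theorem; see \cite{fh}. Put $n_l=(q-1)m_l$, which is even. Let the $l$-th factor of $\Z_q^L$ act on $S^{n_l+1}$ by complex roots of unity, and on $W^{m_l}$ by shifts. Then every continuous equivariant map
\begin{equation}
\label{eq:bu}
\textstyle\prod_lS^{n_l+1}\longrightarrow\prod_lW^{m_l}
\end{equation}
has a zero. Indeed, $W^{m_l}$ is a sum of $n_l/2$ nontrivial complex characters. Its mod-$q$ Euler class over the lens space $S^{n_l+1}/\Z_q$ is a nonzero multiple of $\tau^{n_l/2}\ne0$, where $\tau$ generates $H^2$. By the K\"unneth formula, the product of these classes is nonzero, so every section of the product bundle vanishes somewhere.

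\begin{proof}
Fix channels and a prompt. Let $\Delta$ be the probability simplex in $\R^q$, and let $\Omega_l$ be the $(n_l+1)$-skeleton of the polytope $\Delta^k$. This skeleton is $n_l$-connected, so extension cell by cell gives an equivariant map $S^{n_l+1}\to\Omega_l$. A point $(p^l_b)_{b\in[k]}$ of $\Omega_l$ satisfies
\begin{equation}
\label{eq:support}
\textstyle\sum_b|\operatorname{supp}p^l_b|\le k+n_l+1\le k+qm_l .
\end{equation}
On $\prod_l\Omega_l$, define
\[
v^l_b(i)=\min\{1,q^2p^l_b(i)\},\qquad\alpha_b=\sum_l\frac{w_l}{q}\sum_iv^l_b(i).
\]
Put $\beta=\bar\rho+2/q$. By \eqref{eq:support}, the average of the $\alpha_b$ is less than $\beta$. Hence
\[
\nu_b=\frac{(\beta-\alpha_b)_+}{\sum_a(\beta-\alpha_a)_+},\qquad
\lambda_b=\frac{\beta}{\max\{\beta,\alpha_b\}}
\]
are well defined and continuous. They are invariant under $\Z_q^L$, and $\lambda_b=1$ whenever $\nu_b>0$.

Let $y^{l,i}_b=\lambda_bv^l_b(i)$. For each $l$, center the $q\times m_l$ matrix whose $i$-th row is
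\[
\Big(F_l(y^{l,i}),\ \sum_a\nu_ap^l_a(i)\Big).
\]
This defines a map of the form \eqref{eq:bu}. At a zero, $F_l(y^{l,i})$ does not depend on $i$, and $\sum_a\nu_ap^l_a$ is the uniform distribution.

Draw $a\sim\nu$, then draw $i_l\sim p^l_a$ for each $l$, and set $Y^l=y^{l,i_l}$. The signal laws are constant on this prior. Each $i_l$ is marginally uniform, so $\E U_b=\lambda_b\alpha_b\le\beta$ for every fixed $b$. Every fixed shortlist therefore has expected utility at most $J\beta$.

Given $a$, the event $p^l_a(i_l)<q^{-2}$ has probability at most $1/q$. Outside this event $Y^l_a=1$. Thus $\E\max_bU_b\ge1-1/q$, and Lemma~\ref{lem:prior} gives $\gamma_J\ge1-1/q-J\beta$. Let $q\to\infty$.
\end{proof}

\section{Breaking the Knapsack Limit}
\label{sec:breaking}

\subsection{Auxiliary Verification}

A verifier is very effective for a single annotator. She can convey her maximum value on each of $\lceil k/J\rceil$ groups of at most $J$ responses, using $\lceil k/J\rceil+1$ words as in Proposition~\ref{prop:assign}. Shortlisting the best group then gives floor zero.

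Disagreement removes this gain. For two equally weighted annotators and $1/2\le\rho<1$, Corollary~\ref{cor:equal} gives the limiting floor $1/2$ for every fixed $J$. Neither the verifier nor a near doubling of both vocabularies lowers it. The strict improvement from added information described in \cite[Prop.~1]{hbi} therefore does not carry over to the limiting minimax floor.

\subsection{Supervision Regimes}

Let $J=1$, and write $w_{\max}=\max_lw_l$.

\paragraph*{Floors below $(1-w_{\max})/2$}
The knapsack law holds, and rating fixed subsets of responses is asymptotically optimal.

\paragraph*{Floor $1/2$}
The law can fail. Take an odd number of equally weighted annotators. The law would require $\sum_lm_l\ge(L+1)k/2-o(k)$. But if everyone rates the same disjoint pairs of responses, Proposition~\ref{prop:assign} attains $1/2$ with $Lk/2+O(L)$ words. Since $w_{\max}=1/L$ can be arbitrarily small, the constant $1/2$ in the range of the law cannot be raised.

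\paragraph*{Arbitrary floors}
Every vertex of $\{z\in[0,1]^L:\sum_lw_lz_l\le D\}$ has at most one fractional coordinate. This polytope is therefore contained in $\K(w,D+w_{\max})$. So Theorem~\ref{thm:additive} and part 1 of Theorem~\ref{thm:main} locate the floor within $w_{\max}$ whenever all $m_l\le k$, up to $L+2$ words per annotator.

For equal weights, the additive bound is asymptotically attained whenever $\rho=j/(rL)$ with integers $1\le j\le L$ and $r\ge1$. Use groups of size at most $r$, each with $j$ raters assigned cyclically. This takes $\rho k+O(1)$ words per annotator and gives floor at most $1-\rho$.

\section{Examples}
\label{sec:examples}

Table~\ref{tab:values} compares the bounds for equal weights, $m_l=\lceil\rho k\rceil+1$, $J=1$ and $k\to\infty$. All entries are evaluations of proved formulas.

\begin{table}[h]
\centering
\footnotesize
\begin{tabular}{cc|ccc}
\toprule
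$L$ & $\rho$ & Radon bound & Theorem~\ref{thm:additive} & Exact floor\\
\midrule
2 & 0.99 & 0.250 & 0.01 & 0.5\\
4 & 0.74 & 0.125 & 0.26 & 0.5\\
10 & 0.79 & 0.050 & 0.21 & 0.3\\
10 & 0.80 & 0.050 & 0.20 & 0.2\\
10 & 0.99 & 0.050 & 0.01 & 0.1\\
\bottomrule
\end{tabular}
\caption{Lower bounds and the limiting floor of Corollary~\ref{cor:equal}}
\label{tab:values}
\end{table}

For a three-way hybrid, take $w=(0.40,0.35,0.25)$ and $D=0.35$. The light coalitions are $\emptyset$, $\{2\}$ and $\{3\}$. The minimal heavy ones have weights $0.40$ and $0.60$, so Assumption~\ref{ass:sep} holds. Up to $o(k)$, this floor is attainable exactly when
\[
m_1\ge k\quad\text{and}\quad m_2+m_3\ge k .
\]
Additive accounting would also allow $(m_1,m_2,m_3)\approx(0.75k,k,0)$. No continuous design attains that point.

\section{Discussion and Conclusion}
\label{sec:discussion}

A continuous channel with $m$ words has a fibre on which nearly $k-m$ responses can independently take extreme values, in almost all small sets. Small floors are therefore governed by which coalitions of annotators can be left silent on a response. This gives the knapsack polytope, and shows how far the design of channels can improve on the floor predicted by HBI.

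The results are worst-case statements about channels fixed in advance. Structure in $f^\ast$ may lower the floor, and adaptive continuous measurements are known to be far more powerful \cite{knu}. Our verifier reranks a shortlist and supplies no training signal. We have not determined the exact region for expected regret when Assumption~\ref{ass:sep} fails, and we do not claim that the sublinear error terms are optimal.

\end{document}
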